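# Discovering Every Rare Class with Optimally Few Labeled and Unlabeled Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Rare class discovery asks for one example of every small class in an unlabeled pool, using few label requests. For rare classes that overlap a smooth majority class, He and Carbonell proved that a pool of size at least $2^{12d}p^{-8}$, where $p$ is a rare prior and $d$ the dimension, leads to a query that comes from some rare class with probability $1/3$. This paper gives a method, HALO, that finds *all* the rare classes with probability $1-\delta$. Under their hypotheses it needs only $O(p^{-1}(d\log 2d+\log\frac1{p\delta}))$ unlabeled examples. It also handles any uniformly continuous majority density and any amount of overlap, and it can run without the priors. For small priors of comparable size and substantial overlap, lower bounds match both its pool size and its label count up to universal constants. We further bound the label cost of smaller pools from both sides, and find its exact exponent when the majority density varies slowly.

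## 1 Introduction

A classifier cannot be trained for a class until someone has found an example of that class. If the class has prior $p$, random sampling takes about $1/p$ label requests to do so. In fraud screening and intrusion detection this is too expensive, and the interesting cases often lie among the normal ones, where outlier detection misses them. Unlabeled data is cheap in these applications, so it is natural to ask how much of it can replace the missing labels.

Several methods address this problem. (Pelleg & Moore 2004) selects examples through a fitted mixture model. The guarantees closest to ours are those for the nearest-neighbor method of (He & Carbonell 2007) and for its multi-class successor ALICE (He & Carbonell 2008). Both look for an abrupt change in local density. The theorem for ALICE needs the priors and a very large pool, and it allows the same class to be found every time. Its hypotheses also force each rare class to be at least twice as dense as the majority class (Section 3.1). Later methods use graph similarities (He, Liu, & Lawrence 2008) or do without the priors (He & Carbonell 2009; Vatturi & Wong 2009); see (He 2012). To our knowledge, this literature contains neither a discovery guarantee from a pool of size nearly linear in $1/p$ nor a matching lower bound.

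Related problems have sharper theories but different starting points. Active covering (Jiang & Rostamizadeh 2021) obtains its first positive examples by random sampling. Open category detection (Liu *et al.* 2018) assumes a clean sample of the known classes. Optimal scan statistics (Arias-Castro, Donoho, & Huo 2005; Rivera & Walther 2013) test for a bump against a known background, and involve no labels.

In this paper, we prove three theorems. Informally, let $K$ bound the ratio of the total density to the density of a rare class on its support. Let $\theta\le1$ measure the scale on which the majority density is nearly constant.

1. HALO finds all $m-1$ rare classes from a pool of size $O\big(\frac{K}{p\theta}(d\log\frac{2d}{\theta}+\log\frac K{p\delta})\big)$. With known and comparable priors it uses $O(K(m+\log\frac1\delta))$ labels. Unknown priors add only a term that is $K$ times a polylogarithm (Theorem 1).
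2. For one rare class, the best possible label cost stays near $1/p$ up to a first pool size, and then falls exponentially until it reaches order $K$. In particular, the pool size in Theorem 1 cannot be improved in any of $p,K,\theta,d$ (Theorem 2).
3. If the majority density varies slowly and the pool has size $\sigma p^{-1}\log\frac1p$, the best possible label cost is $p^{-(1-\sigma\Psi(K))_++o(1)}$, where $\Psi(K)=K\log\frac K{K-1}-1$ (Theorem 3).

Section 2 presents HALO and proves its guarantee. Section 3 compares the guarantee with that of ALICE and proves the optimality results. Section 4 concludes.

## 2 Class Exploration Method

### 2.1 Notation

The pairs $(x_j,y_j)\in\mathbb R^d\times\{1,\dots,m\}$, $j=1,\dots,n$, are independent and identically distributed. The learner sees the pool $S=\{x_1,\dots,x_n\}$ and may query labels one at a time. Class $i$ has prior $p_i$ and density $f_i$. Class 1 is the majority class, the others are rare, and $g=p_1f_1$. A class is discovered when one of its examples is queried.

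We write $B(z,\rho)$ for a closed ball and $V(\rho)$ for its volume. For a set $A$, let $N(A)$, $N_1(A)$ and $N_+(A)$ count all examples, majority examples and rare examples in $A$. Put $\mu_1(A)=n\int_Ag$ and $\mu_+(A)=n\int_A\sum_{i\ge2}p_if_i$. Throughout, $0<\delta\le1/2$, and $c,C$ are positive universal constants that may change from line to line.

### 2.2 Method

HALO keeps the idea of (He & Carbonell 2007) that a rare class shows itself through a difference of nearby counts. It measures this difference across half of a sphere at once.

A *probe* has a center $z$, a radius $\rho$, a thickness $t\le1/4$ and a direction $v\ne0$. Its inner and outer half-shells are

$$I=\{x:\langle x-z,v\rangle\le0,\ \ 1-t<(\|x-z\|/\rho)^d\le1\},$$
$$O=\{x:\langle x-z,v\rangle\le0,\ \ 1+t<(\|x-z\|/\rho)^d\le1+2t\}.$$

Both have volume $tV(\rho)/2$. Given a guess $q$ for a prior and a guess $\kappa\ge1$ for the overlap, put $k=nqt/2$. The probe is *flagged* if

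$$N(I)\le3\kappa k\quad\text{and}\quad N(I)-N(O)\ge k/2 .$$

For each $t\in\{\frac14,\frac18,\dots\}$ we use a finite family $\mathcal P_t$ of probes. Fix a $\frac t{16d}$-net $Z_t$ of $B(0,2)$ that omits the origin and has at most $(65d/t)^d$ points; the usual volume argument provides one. For each ordered pair of examples $x_j\ne x_l$, put $R=\|x_j-x_l\|$. The pair contributes every probe with center $z\in x_j+RZ_t$, direction $v=x_j-z$, and radius a positive multiple of $\frac{tR}{16d}$ not exceeding $2R$. We call $x_j$ the *anchor* of these probes. Thus $|\mathcal P_t|\le n^2(65d/t)^{d+1}$. Define

$$\lambda(t)=(d+1)\log\frac{65d}t+\log\frac{24n^3}\delta .$$

To move on from classes it has already found, HALO keeps a set $T_i$ of labeled examples for each rare class. If $T_i\neq\emptyset$, let $B(a_i,u_i)$ be the smallest ball containing $T_i$. A probe of radius $\rho$ is *open* if no example in $I$ lies in any of the *zones*

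$$B\Big(a_i,\ u_i+\frac{u_i+\rho}{25}\Big),\qquad T_i\ne\emptyset .$$

**Algorithm 1** Half-shell Active Labeling and Outlining (HALO)

**Require:** $S$, $\delta$, and a finite set $\mathcal Q$ of guesses for the priors.

```
 1: Let γ = log(2|Q|/δ) and H₀ = 160001.
 2: for κ = 1, 2, 4, ... up to n do                            (a stage)
 3:   Empty all the sets T_i.
 4:   for q in Q, in decreasing order, do                      (a level)
 5:     Let t be the smallest of 1/4, 1/8, ... with nqt/2 ≥ 10⁴ κ λ(t).
        If there is none, skip this level.
 6:     Set ℓ = 0 and H = 0.
 7:     while ℓ < 20κ(H + γ) and P_t has a flagged open probe do
 8:       Take a flagged open probe of smallest radius.
 9:       Query a uniformly random example x in its set I. Add 1 to ℓ.
10:       If x has label i ≠ 1, add x to T_i and add 1 to H.
11:       If some |T_i| exceeds H₀, abandon this stage.
12:     end while
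13:   end for
14: end for
```

The intuition is as follows. The majority class contributes almost equally to $I$ and $O$, so a small flagged probe must contain many rare examples. A probe that follows the boundary of a rare class is flagged, and this keeps the radius in Step 8 small. Each repeated hit on a class enlarges its zone by a definite amount, so no class absorbs more than a constant number of hits, whatever the dimension.

### 2.3 Justification

**Assumptions**

1. Rare class $i$ is uniform on a ball $B_i=B(b_i,r_i)$. We write $h_i=p_i/V(r_i)$ and $r_*=\max_{i\ge2}r_i$.
2. For some $K\ge1$, we have $g\le(K-1)h_i$ on $B_i$ for every rare class $i$.

**Theorem 1.** There is a universal constant $C$ with the following property. If, for every rare class $i$,

1. the distance from $B_i$ to every other $B_j$ is at least $r_*/2$;
2. for some $\theta_i\in(0,1]$, we have $|g(x)-g(y)|\le h_i/16$ whenever $\|x-y\|\le\theta_ir_i/d$;
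3. some $q\in\mathcal Q$ satisfies $q\le p_i<2q$;
4. the pool satisfies
$$n\ \ge\ \frac{CK}{p_i\theta_i}\Big(d\log\frac{2d}{\theta_i}+\log\frac K{p_i\delta}\Big);$$

then with probability at least $1-\delta$, HALO discovers every rare class within its first

$$CK\Big(m+|\mathcal Q|\log\frac{2|\mathcal Q|}\delta\Big)$$

queries.

HALO is not told $m$, $K$, the radii or the $\theta_i$. Every uniformly continuous $g$ satisfies condition 2 for some $\theta_i$. If the priors are known, round them down to powers of two to form $\mathcal Q$. Then $|\mathcal Q|\le m-1$, and $|\mathcal Q|=O(1)$ when the priors are comparable. If nothing is known, take all powers of two in $[1/n,1/2]$. Condition 4 then implies condition 3, and the number of queries is $O(K(m+\log n\cdot\log\frac{\log n}\delta))$.

**Proof.** We use three lemmas. Call a probe *accurate* for $(\kappa,q)$ if each of $N_1(I)$, $N_1(O)$ and $N_+(I)$ differs from the corresponding $\mu$ by at most $\frac\mu{256\kappa}+\frac k{64}$. This error is at most $k/32$ when $\mu\le4\kappa k$.

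**Lemma 1.** Let $\lambda\ge2$. Condition on at most two pairs $(x_j,y_j)$, and take a probe that is fixed given these pairs. With probability at least $1-6e^{-\lambda}$, the probe is accurate for all $(\kappa,q)$ with $k\ge10^4\kappa\lambda$.

**Proof.** Apply Bernstein's inequality to the remaining examples. With the stated probability, each of the three counts differs from its $\mu$ by at most

$$\sqrt{2\lambda\mu}+\tfrac23\lambda+2\ \le\ \frac\mu{256\kappa}+128\kappa\lambda+2\lambda\ \le\ \frac\mu{256\kappa}+\frac k{64}.$$

The term 2 accounts for the conditioned pairs. ■

Say that a probe *fits* $B_i$ if, for some $0<\varepsilon\le\frac{tr_i}{8d}$, it has $\|z-b_i\|\le\varepsilon$ and $r_i-2\varepsilon\le\rho\le r_i-\varepsilon$. In that case $\rho\ge\frac{15}{16}r_i$ and $3\varepsilon\le\frac{t\rho}{2d}$. Since $(1+t)^{1/d}\ge1+\frac t{2d}$, it follows that

$$B(z,\rho)\subseteq B_i\subseteq B(z,(1+t)^{1/d}\rho).\tag{1}$$

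**Lemma 2.** Take an accurate probe and a rare class $i$ with $p_i<2q$, $t\le\theta_i/4$ and $\rho\le r_i$.

(a) If the probe is flagged, then $N_+(I)\ge5k/16$. Hence a fraction at least $\frac1{10\kappa}$ of the examples in $I$ are rare.

(b) If the probe is flagged and $I$ meets $B_i$, then $\rho\ge r_i/8$.

(c) If the probe fits $B_i$, $q\le p_i$ and $\kappa\ge K$, then it is flagged.

**Proof.** The radial map that adds $2t$ to $(\|x-z\|/\rho)^d$ preserves volume and sends $I$ onto $O$. It moves each point by at most $\frac{2t\rho}{d(1-t)}\le\frac{\theta_ir_i}d$. By condition 2,

$$|\mu_1(I)-\mu_1(O)|\le n\cdot\frac{h_i}{16}\cdot\frac{tV(\rho)}2\le\frac k8 .$$

Therefore, whenever $\mu_1(I)\le3.5\kappa k$, accuracy gives

$$|N_1(I)-N_1(O)|\le\frac k8+\frac{2k}{32}=\frac{3k}{16}.\tag{2}$$

(a) From $N_1(I)\le3\kappa k$ and accuracy we get $\mu_1(I)\le3.5\kappa k$. So (2) yields $N_+(I)\ge\frac k2-\frac{3k}{16}=\frac{5k}{16}$. Divide by $N(I)\le3\kappa k$ to bound the fraction.

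(b) Suppose $\rho<r_i/8$. By condition 1, $I$ meets no other rare ball, so $\mu_+(I)\le nh_itV(\rho)/2\le k/4$. Then $N_+(I)\le9k/32$, contradicting (a).

(c) By (1), we have $I\subseteq B_i$, $O\cap B_i=\emptyset$ and $V(\rho)\ge\frac45V(r_i)$. Every point of $O$ is within $2t\rho/d<r_*/2$ of $B_i$, so $O$ meets no rare ball and $N_+(O)=0$. Moreover $\frac45k\le\mu_+(I)\le2k$ and $\mu_1(I)\le2(K-1)k$. Hence $N(I)\le2\kappa k+\frac k{16}\le3\kappa k$. By (2),

$$N(I)-N(O)\ge\frac{4k}5-\frac k{32}-\frac{3k}{16}>\frac k2.\qquad■$$

The third lemma is the core-set argument of (Bădoiu, Har-Peled, & Indyk 2002; Bădoiu & Clarkson 2003). We include its short proof.

**Lemma 3.** Let $B(a,u)$ be the smallest ball containing a finite nonempty set $T\subseteq B(b,r)$. Then $u\le r$ and $\|a-b\|+u\le\sqrt2r$. Adding to $T$ a point at distance at least $u+\eta$ from $a$, where $\eta>0$, increases $u^2$ by at least $\eta^2/4$.

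**Proof.** The center $a$ lies in the convex hull of the points of $T$ at distance $u$ from it. So for any $a'$, one of these points $x$ has $\langle x-a,a'-a\rangle\le0$. Every ball $B(a',u')\supseteq T$ therefore satisfies $u'^2\ge u^2+\|a-a'\|^2$. Applied to $B(b,r)$, this gives the first two claims. For the last, let $B(a',u')$ be the new smallest ball. Either $\|a-a'\|\ge\eta/2$ or $u'\ge u+\eta/2$, and both cases give $u'^2\ge u^2+\eta^2/4$. ■

We now prove the theorem by following the stage with $K\le\kappa<2K$.

*The thickness is small enough.* Put $X=np_i\theta_i/K$, and let $E$ be the bracket in condition 4, so that $X\ge CE$. Since $\log n\le\log X+E$, we have $\lambda(\theta_i/8)\le C'E+3\log X$ for a universal $C'$. If $C$ is large enough, this gives

$$np_i\theta_i\ge64\cdot10^4\,K\lambda(\theta_i/8).\tag{3}$$

At any level with $p_i<2q$, the power of two in $(\theta_i/8,\theta_i/4]$ therefore passes the test in Step 5. Such a level is not skipped, and it uses $t\le\theta_i/4$.

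*A good event.* Step 5 only selects values $t\ge1/n$, and there are at most $n$ of these. Apply Lemma 1 to each probe, conditioning on the two examples that define it. By a union bound, with probability at least $1-\delta/4$ all probes are accurate at all levels where they are used.

Next, any ball of radius $r_i/2$ covers at most half of $B_i$. So, except with probability $2n\exp(-(n-1)\min_{i\ge2}p_i/2)$, every $B_i$ contains an example, and every example in $B_i$ has another example in $B_i$ at distance $R\in[r_i/2,2r_i]$. By (3), this exceptional probability is at most $\delta/4$. For such a pair, $b_i$ is within $2R$ of the anchor, $r_i\le 2R$, and $\varepsilon=\frac{tR}{16d}\le\frac{tr_i}{8d}$. Hence every example in $B_i$ anchors a probe of $\mathcal P_t$ that fits $B_i$.

Fix a labeled pool with both properties. The remaining randomness is that of Step 9.

*Each level makes progress.* Call class $i$ *outlined* if $T_i\ne\emptyset$ and $u_i>r_i/4$. An outlined class is discovered, and it stays outlined during the stage. Say that class $i$ *belongs* to level $q$ if $q\le p_i<2q$.

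Suppose that class $i$ belongs to the current level and is not outlined. Take a probe that fits $B_i$, anchored at some $x^\circ\in T_i$, or at any example in $B_i$ if $T_i$ is empty. It is flagged by Lemma 2(c). We claim that it is open.

For $j\ne i$, Lemma 3 places the zone of class $j$ within distance $(\sqrt2-1+\frac2{25})r_*<r_*/2$ of $B_j$. This zone therefore misses $I\subseteq B_i$. The zone of class $i$, if there is one, lies within distance $2u_i+(u_i+\rho)/25\le0.55r_i$ of $x^\circ$. But every $x\in I$ has $\langle x-z,x^\circ-z\rangle\le0$, so

$$\|x-x^\circ\|\ge\|x-z\|\ge\tfrac34\rho>0.7r_i .$$

This proves the claim.

The probe chosen in Step 8 thus has radius at most $r_i$. By Lemma 2(a), the next query is rare with probability at least $\frac1{10\kappa}$. We have $1-\frac{1-1/e}{10\kappa}\le e^{-1/(20\kappa)}$. Hence $\exp(\frac\ell{20\kappa}-H)$ is a supermartingale, if we stop it when the level ends or when all classes belonging to the level are outlined. By the maximal inequality it reaches $e^\gamma$ with probability at most $e^{-\gamma}=\frac\delta{2|\mathcal Q|}$.

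Consequently, with probability at least $1-\delta/2$, no level of this stage exits through Step 7 before all its classes are outlined. Assume this from now on.

*The stage is not abandoned.* Suppose that at level $q$ a query hits a class $j$ with $T_j\ne\emptyset$. There are two cases.

- If $p_j\ge2q$, then class $j$ belongs to an earlier, completed level, so $u_j>r_j/4$.
- If $p_j<2q$, then $\rho\ge r_j/8$. This is Lemma 2(b) when $\rho\le r_j$, and is trivial otherwise.

The probe is open, so in both cases the new example is at distance at least $u_j+r_j/200$ from $a_j$. By Lemma 3, $u_j^2$ grows by at least $r_j^2/160000$ and never exceeds $r_j^2$. Hence $|T_j|\le H_0$ throughout. The stage therefore completes all its levels and outlines every rare class.

*Counting queries.* In any stage, Step 11 limits the number of rare hits to $mH_0$. A level with $H$ hits makes at most $20\kappa(H+\gamma)+1\le21\kappa(H+\gamma)$ queries. The stages with $\kappa<2K$ thus make at most $84K(mH_0+|\mathcal Q|\gamma)$ queries in total. The failure probabilities add up to at most $\delta$. ■

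### 2.4 Implementational Issues

Flags depend only on the unlabeled pool and can be computed in advance. If an example is drawn twice, its label can be reused; the theorem counts both draws. If $m$ is known, HALO can stop once it has seen $m-1$ distinct rare labels.

Enumerating the probes takes time $(nd)^{O(d)}$ per level. This is polynomial for fixed $d$, but the mild dependence on $d$ in Theorem 1 concerns examples and labels only. The constants were chosen to keep the proof short and are too large for direct practical use.

## 3 Optimality Results

In this section, we compare Theorem 1 first with the theorem for ALICE and then with the best that any method can do. The comparison is mathematical, and we report no experiments.

### 3.1 Comparison with ALICE

The theorem of (He & Carbonell 2008) makes Assumption 1. Its conditions involve a length $\alpha\ge r_*$ and radii $r_{i2}\le r_i$. They require that examples in different rare balls be more than $\alpha$ apart, that $f_1$ be $(\beta/\alpha)$-Lipschitz, and that

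$$\beta\le\frac{p_i^2\,OV_i}{2^{d+1}V(r_i)^2},\qquad n\ge\frac{\log((3m-3)/\delta)}{(p_1\beta V(r_{i2}/2))^4}.$$

Here $OV_i$ is the volume shared by $B_i$ and a ball of radius $r_{i2}/2$ centered on its boundary. Since $OV_i\le2^{-d-1}V(r_i)$, we get $\beta\le4^{-d-1}p_ih_i$. This has four consequences.

*Pool size.* Their pool has $n\ge2^{12d+8}p_i^{-8}\log(3/\delta)$.

*Smoothness.* Our condition 2 holds with $\theta_i=1$.

*Overlap.* Suppose $f_1(x)=ah_i$ with $a>1/2$. Then $f_1\ge ah_i/2$ on the ball of radius $8ar_i/p_i$ around $x$. So $\int f_1\ge\frac{ap_i}2(8a/p_i)^d\ge4a^2>1$, which is impossible. Thus $f_1\le h_i/2$ everywhere, and Assumption 2 holds with $K=3/2$.

*Separation.* Suppose two rare balls are less than $r_*/2$ apart. Each such $B_i$ contains a ball of radius $r_i/8$ lying within $r_i/4$ of its closest point to the other. At their pool size, both small balls contain examples with probability at least $1-\delta$, and these examples are less than $\alpha$ apart. So if our condition 1 fails, their separation condition fails with probability at least $1-\delta$.

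Theorem 1 therefore covers their setting, with the following improvements. Here $p$ is the smallest prior.

| | ALICE | HALO in the same setting |
|---|---|---|
| Pool size | at least $2^{12d+8}p^{-8}\log\frac3\delta$ | $O\big(p^{-1}(d\log2d+\log\frac1{p\delta})\big)$ |
| Outcome | per class sought, a query from some rare class with probability $\frac13$ | all rare classes with probability $1-\delta$ |
| Queries | $\lceil2\alpha/r_{i2}\rceil$ for class $i$ | $O\big(m+\lvert\mathcal Q\rvert\log\frac{2\lvert\mathcal Q\rvert}\delta\big)$ in total |
| Priors | required | optional |

Table 1: The Two Guarantees under the Hypotheses of (He & Carbonell 2008).

### 3.2 The label cost at every pool size

The label count in Theorem 1 has a simple converse. Suppose $g=(K-1)h_i$ on every $B_i$. Given the pool and all earlier answers, a newly queried example is rare with probability at most $1/K$. So $L$ queries find at most $L/K$ rare examples on average, and find none with probability at least $(1-1/K)^L$. Discovering all classes with probability $1-\delta$ thus requires

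$$L\ge\max\{K(m-1)/2,\ (K-1)\log(1/\delta)\},$$

even if the distribution is known. For $K\ge2$ and $|\mathcal Q|=O(1)$, this matches Theorem 1.

To study the pool size, take one rare class and drop its index. Fix $d,r,p,K,\theta$. Let $L^*(n)$ be the smallest budget with which some randomized method, knowing these parameters, discovers the rare class with probability at least $1/2$ under every distribution satisfying Assumptions 1 and 2 and condition 2 of Theorem 1. Put

$$s=\frac{np\theta}K,\qquad D=d\log\frac d\theta .$$

**Theorem 2.** If

1. $K\ge2$ and $\theta\le1/32$;
2. $Kp\le(100(1+K\theta/d))^{-d}$;
3. $n\ge1/p$;

then

$$\max\Big\{\frac K4,\ \frac{c^d}p\min\{1,e^{D/4-17s}\}\Big\}\ \le\ L^*(n)\ \le\ 36K+\frac Cp\min\{1,e^{4D-s/80000}\}.$$

The second condition leaves room for a smooth majority density of height $(K-1)h$. Up to a factor depending only on $d$, the theorem says that unlabeled data is useless until $s$ reaches order $D$. After that, the label cost decays exponentially to order $K$.

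Suppose in addition that $p\le c^{4d}$, with $c$ as in the theorem. Then $L^*(n)\le p^{-1/2}$ forces $e^{D/4-17s}\le p^{1/4}$, that is,

$$n\ge\frac K{68\,p\theta}\Big(d\log\frac d\theta+\log\frac1p\Big).$$

Since $K\le1/p$, this is condition 4 of Theorem 1 with $\delta=1/2$, up to a universal constant. A constant-factor change in pool size thus separates $O(K)$ labels from more than $p^{-1/2}$.

**Proof.** *Upper bound.* Querying the first $\lceil1/p\rceil$ examples succeeds with probability at least $1-1/e$. Put $\lambda=s/80000$. If $\lambda<5$, then $4D>\lambda$ and this already proves the bound. So assume $\lambda\ge5$.

Take $q=p$, $\kappa=K$, $t=\theta/4$ and $\varepsilon=\frac{tr}{8d}$, so that $k=np\theta/8=10^4\kappa\lambda$. Use probes with one fixed direction, radius $r-\varepsilon$, and centers in a maximal $\varepsilon$-separated subset of $\mathbb R^d$. One of them fits the rare ball. Each point lies in the inner half-shell of at most $M=(65d/\theta)^d$ of them. Visit the flagged probes in any order. At each, query $\lceil10N(I)/k\rceil$ independent uniform examples from $I$. This number is at most $12N(I)/k\le36K$.

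Call a flagged probe *poor* if $N_+(I)<5k/16$. By Lemma 2(a), a poor probe is not accurate. Applying Lemma 1 conditionally on each example in turn gives

$$\mathbb E\sum_{\text{poor}}N(I)\le6nMe^{-\lambda}.$$

The expected number of queries spent on poor probes is therefore at most $576Me^{-\lambda}/(p\theta)\le576e^{4D-\lambda}/p$. With probability at least $3/4$, the actual number is at most four times this bound.

With probability at least $1-6e^{-5}$ the fitting probe is accurate, and then it is flagged and not poor. The first visited probe that is not poor yields a rare example with probability at least $1-e^{-25/8}$. The three failure probabilities sum to less than $1/2$.

*Lower bound.* We use the second-moment method for mixtures (Ingster & Suslina 2003). In the construction, the majority density dips under the rare class, so that only a thin shell around the rare ball is visible in the pool.

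Put $G=(K-1)h$ and $W=16(K-1)\theta r/d$. Let $f_0$ equal $G$ on $B(0,R)$ and decrease linearly in $\|x\|$ to zero at $R+W$. Its slope is $\frac{hd}{16\theta r}$. Put $X=(Kp)^{-1/d}$. By hypothesis, $X\ge100$ and $W\le0.16Xr$. The mass of $f_0$ is less than 1 when $R=0$, so we can choose $R$ to make $f_0$ a density. Then $GV(R+W)\ge1$, which gives $R\ge0.84Xr$. By a maximal packing, $B(0,R)$ contains disjoint balls $B(z_j,2r)$, $j=1,\dots,J$, with

$$J\ge\Big(\frac{R-2r}{4r}\Big)^d\ge\frac{5^{-d}}{Kp}.$$

Choose $j$ uniformly, and then choose the center $b$ of the rare ball uniformly in $B(z_j,r/2)$. Put $\tau=16\theta\le1/2$, and let $\varphi_b(x)$ be

$$\frac12-\frac{(\|x-b\|/r)^d-1}{2\tau}$$

truncated to $[0,1]$. This function is supported in $B(z_j,2r)$, has integral $V(r)$, and has slope at most $\frac d{\tau r}$. Hence $g=f_0-h\varphi_b$ is nonnegative, has mass $1-p$, is at most $G$, and has slope at most $\frac{hd}{16\theta r}$. It is an admissible majority class.

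The pool has density $f_0+h\psi_b$, where $\psi_b=\mathbf 1_{B(b,r)}-\varphi_b$. We have $\int\psi_b=0$ and $|\psi_b|\le1/2$. Also $\psi_b$ vanishes outside the shell $\Sigma_b=\{x:|(\|x-b\|/r)^d-1|\le\tau\}$, whose volume is $2\tau V(r)$.

Take a method with budget $L$ and success probability at least $1/2$. Let $U$ be the set of examples it queries when every answer is "majority". This set depends only on the pool and the method's random bits, and the method succeeds exactly when $U$ contains a rare example. Given $b$ and the pool, an example in $B(b,r)$ is rare with probability $h/(G+h\psi_b)\le2/K$, and any other example is not rare. This gives $L\ge K/4$.

Let $\mathbb E_0$ refer to a pool drawn from $f_0$. Let $Y_j$ be the likelihood ratio of the pool, averaged over $b\in B(z_j,r/2)$. The number $M_2=\mathbb E_0Y_j^2$ does not depend on $j$. Put $U_j=|U\cap B(z_j,2r)|$, so that $\sum_jU_j\le L$. By Cauchy–Schwarz,

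$$\frac12\le\frac1J\sum_j\mathbb E_0\big[Y_j\min\{1,2U_j/K\}\big]\le\Big(M_2\cdot\frac{2L}{KJ}\Big)^{1/2}.$$

Thus $L\ge5^{-d}/(8pM_2)$, and it remains to show that

$$M_2\le C^d\max\{1,e^{17s-D/4}\}.\tag{4}$$

Let $b,b'$ be independent and uniform in $B(z_j,r/2)$. Put $\Delta=\|b-b'\|\le r$, and let $F$ be the fraction of $\Sigma_b$ that lies in $\Sigma_{b'}$. Then

$$M_2=\mathbb E\Big(1+\frac{h^2}G\int\psi_b\psi_{b'}\Big)^n\le\mathbb E\exp\Big(\frac{np\tau F}{2(K-1)}\Big)\le\mathbb Ee^{16sF}.$$

We claim that

$$F\le C\Big(\frac{\theta r}{\sqrt d\,\Delta}\Big)^{1/2}.\tag{5}$$

For $d=1$, we have $F=0$ unless $\Delta\le2\tau r$, and (5) follows. For $d\ge2$, draw $x$ uniformly from $\Sigma_b$ and condition on $\|x-b\|$, which is at least $r/2$. Membership in $\Sigma_{b'}$ confines $\|x-b'\|^2$ to an interval of length at most $8\tau r^2/d$. So it confines the cosine of the angle between $x-b$ and $b'-b$ to an interval of length $w\le8\tau r/(d\Delta)$. This cosine is one coordinate of a uniform unit vector. For $d\ge3$ its density is at most $\sqrt d$. For $d=2$ it has the arcsine law, which gives such an interval probability at most $\sqrt w$. In both cases the probability is at most $(\sqrt d\,w)^{1/2}$, which proves (5).

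Put $\omega=(\theta/d)^{1/4}$, so that $D=4d\log(1/\omega)$. The event $\Delta\le\omega r$ has probability at most $(2\omega)^d=2^de^{-D/4}$. Outside this event, (5) and $\theta/\sqrt d\le\omega^2$ give $F\le C\sqrt\omega$. If $s\le D$, then

$$M_2\le2^de^{16s-D/4}+\exp\big(Cd\sqrt\omega\log(1/\omega)\big),$$

and (4) follows because $\sqrt\omega\log(1/\omega)$ is bounded. If $s>D$, then $M_2\le e^{16s}\le e^{17s-D/4}$. ■

### 3.3 The exact exponent

The two bounds in Theorem 2 have different constants in their exponents. When the majority density is nearly constant across the rare ball, as it is in the theorem for ALICE, we can close this gap. The constant that appears is the Poisson large-deviation rate familiar from scan statistics (Loader 1991):

$$\Psi(K)=K\log\frac K{K-1}-1=\int_0^1\log\Big(1+\frac u{K-1}\Big)du .$$

**Theorem 3.** Fix $d$, $K>1$ and $\sigma>0$, and let $p\to0$. If

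1. the smoothness requirement in the definition of $L^*$ is replaced by $|g(x)-g(y)|\le\eta h\|x-y\|/r$ for all $x,y$, where $\eta\to0$ and $\eta p^{-1/d}\to\infty$;
2. $n=(\sigma+o(1))\,p^{-1}\log(1/p)$;

then

$$\frac{\log L^*(n)}{\log(1/p)}\ \longrightarrow\ \max\{0,\ 1-\sigma\Psi(K)\}.$$

For example, if the rare class is as dense as the majority around it, then $K=2$. The label cost then becomes $p^{-o(1)}$ at $n\approx2.59\,p^{-1}\log(1/p)$.

**Proof.** Write $\nu=np$.

*Upper bound.* Fix $\varepsilon\in(0,1/6)$. Then fix $A$ with $A^{-d}\le\varepsilon/2$ and $A^d\varepsilon^2/(8K)\ge\Psi(K)$. For each $z$ in a maximal $(\varepsilon r/d)$-separated subset of $\mathbb R^d$, put $N_z=N(B(z,r))$ and $\bar N_z=A^{-d}N(B(z,Ar))$. *Select* $z$ if

$$\bar N_z\le(K-1+\varepsilon)\nu\quad\text{and}\quad N_z\ge\bar N_z+(1-3\varepsilon)\nu .$$

Query all examples in the balls $B(z,r)$ with selected centers. Put $g_z=g(z)/h$. On $B(z,Ar)$, the function $g/h$ differs from $g_z$ by at most $A\eta=o(1)$. All estimates below are uniform in $g$ and $b$.

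Some center $z$ is within $\varepsilon r/d$ of $b$. It has $g_z\le K-1$, and $B(z,r)$ holds a fraction at least $1-\varepsilon$ of the rare class. By Chebyshev's inequality, with probability tending to one, $\bar N_z\le(g_z+\varepsilon)\nu$, $N_z\ge(g_z+1-2\varepsilon)\nu$, and $B(z,r)$ contains a rare example. The method then succeeds.

Centers within $(A+1)r$ of $b$ account for $O(\nu)$ expected queries. For any other center $z$, the ball $B(z,Ar)$ misses the rare ball. Condition on one given example lying in $B(z,r)$. By the lower-tail Chernoff bound, for small $p$,

$$\Pr\big[\bar N_z<(\min\{g_z,K\}-\varepsilon)\nu\big]\le e^{-A^d\varepsilon^2\nu/(8K)}\le e^{-\nu\Psi(K)}.$$

Outside this event, selection forces $g_z\le K-1+2\varepsilon$ and $N_z-1\ge(g_z+1-5\varepsilon)\nu$. But $N_z-1$ is binomial with mean at most $(g_z+\varepsilon)\nu$. By the upper-tail Chernoff bound, this has probability at most $e^{-\nu\Psi_\varepsilon}$, where

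$$\Psi_\varepsilon=\int_0^{1-6\varepsilon}\log\Big(1+\frac u{K-1+3\varepsilon}\Big)du\ \le\ \Psi(K).$$

Each point lies in a bounded number of the balls $B(z,r)$. So the expected number of queries is

$$O(\nu+ne^{-\nu\Psi_\varepsilon})=p^{-\max\{0,1-\sigma\Psi_\varepsilon\}+o(1)}.$$

Stop at four times this bound, apply Markov's inequality, and let $\varepsilon\to0$.

*Lower bound.* Let $g$ equal $(K-1)h$ on $B(0,R)$ and decrease linearly to zero over a distance $(K-1)r/\eta=o(rp^{-1/d})$. Choose $R$ so that $\int g=1-p$. Then $R$ has order $rp^{-1/d}$, and $B(0,R)$ contains $J=\Omega(1/p)$ disjoint balls $B^{(1)},\dots,B^{(J)}$ of radius $r$.

If the rare class occupies $B^{(j)}$, the likelihood ratio of the pool against a pool drawn from $g/(1-p)$ is

$$(1-p)^n\Big(\frac K{K-1}\Big)^{N(B^{(j)})}.$$

In that case $N(B^{(j)})$ is binomial with mean $K\nu$. So for each $\varepsilon>0$, the ratio is at most $e^{\nu(\Psi(K)+\varepsilon)}$ with probability $1-o(1)$.

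Define $U$ as in the proof of Theorem 2. Success requires $U$ to meet $B^{(j)}$, and $U$ meets at most $L$ of the balls. Changing measure and averaging over $j$ gives

$$\frac12\le o(1)+e^{\nu(\Psi(K)+\varepsilon)}\frac LJ .$$

Letting $\varepsilon\to0$ and using $L\ge1$ completes the proof. ■

## 4 Conclusion

We have shown that a pool of size nearly linear in $1/p$ and in $d$ suffices to discover every rare class. This holds even when the priors are unknown and the majority class is rough and much denser than the rare classes. In the ranges stated in Section 3.2, neither the pool size nor the label count can be improved by more than a universal constant. For smaller pools the label cost decays exponentially in the pool size after an initial plateau, and for slowly varying majority densities we found the exact rate. It remains open to attain these bounds in time polynomial in $d$, to find the exact rate for rough majority densities, and to treat rare classes of general shape.
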